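\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{A Vertex Hears Its Receptive Field in $2n$ Steps:\\ A Short Proof of the Universality of GLAudio}
\author{Claude}
\date{Autonomous unpublished manuscript}

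\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the expressivity theorem of Sulser, Wenckstern and Kuempel for GLAudio: a recurrent network that reads the wave signal at one vertex of a graph can approximate every continuous function supported on the receptive field of that vertex. The proof stays in discrete time and consists of one matrix identity for the encoder and one induction for the decoder. It needs no causal operators, no Fourier analysis, no convergence of the numerical scheme and no universality theorem for recurrent networks. It also shows that $2n$ time steps of any size suffice on a graph with $n$ vertices, and it allows repeated eigenvalues.
\end{abstract}

\section{Introduction}
Most Graph Neural Networks alternate between moving information along edges and transforming it. GLAudio \citep{sulser} does one after the other: the node features first evolve under a discretized wave equation, and a Recurrent Neural Network (RNN) then reads the signal that arrives at a vertex. Which functions of the features can be learned in this way? The main theorem of \citet[Theorem~2.3]{sulser} answers this question for Laplacians with simple spectrum. The model approximates any continuous function of the components along those eigenvectors that do not vanish at the vertex. Their proof, the only one we know of, passes through continuous time. It extracts the components by Fourier integrals, taking the frequencies to be rational, and assembles them into a continuous causal operator on signals. It then rewrites this operator as a dynamical system that reconstructs its own past, applies the RNN universality theorem of \citet{schaefer}, and uses the convergence of the numerical scheme to control the remaining error. Recovering spectral data from local measurements is, however, a classical matter of linear algebra, known as observability \citep{kalman} or dynamical sampling \citep{aldroubi}. For waves on graphs, it was used for clustering by \citet{sahai} and \citet{zhu}, treated with Vandermonde matrices by \citet{klus}, and studied in continuous time by \citet{moradifam}. On the side of sequence models, \citet{gonon} carry past inputs forward with subnetworks that approximate the identity, and \citet{orvieto} obtain universality from a lossless linear encoding followed by a non-linear readout.

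\textbf{Contribution.} Building on these ideas, we prove the theorem directly for the discrete model. If $\bM$ is the matrix of one encoder step, then the Laplacian can be read off from $\bM+\bM^{-1}$. By the Cayley--Hamilton theorem, each component in the receptive field is therefore an \emph{exact} linear combination of $2n$ samples. For the decoder, appending one neuron at a time shows that an RNN can approximate any such combination, and also its exponential. The Stone--Weierstrass theorem finishes the proof, as in the standard reduction of feedforward approximation to one variable \citep{pinkus}. No errors have to be tracked through time. From \citet{sulser} we keep the use of the reversibility of the scheme and the factorization of the target through a projection. The only fact about neural networks that we use concerns functions of one real variable, and its standard proof is included.

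\section{GLAudio in Discrete Time}
Let $G$ be an undirected graph on $n$ vertices with Laplacian $\bL$. For an eigenvalue $\lambda$ of $\bL$, let $\bP_\lambda$ be the orthogonal projection onto its eigenspace. Like \citet{sulser}, we state the results for scalar node features $\bx\in\R^n$. Vector features are treated in Appendix~\ref{app:variants}.

\subsection{Model Architecture}
\textbf{Encoder.} Given a number of steps $N$ and a step size $h>0$, that is, a stopping time $T=Nh$, the encoder computes
\begin{equation}\label{eq:encoder}
\left\{\begin{aligned}
\bV^{i+1}&=\bV^i-h\bL\bX^i\\
\bX^{i+1}&=\bX^i+h\bV^{i+1}\\
\bX^0&=\bx,\quad \bV^0=0.
\end{aligned}\right.
\end{equation}
The vertex $v$ receives the samples $\bX^i_v=\langle\be_v,\bX^i\rangle$ for $1\le i\le N$. We regard them as functions of $\bx$.

\textbf{Decoder.} On inputs $u_1,\dots,u_N\in\R$, a simple RNN computes
\begin{equation}\label{eq:rnn}
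\bs_i=\sigma(\mathbf{W}\bs_{i-1}+\mathbf{U}u_i),\qquad \by_i=\mathbf{O}\bs_i .
\end{equation}
Its parameters are the hidden dimension, the matrices $\mathbf{W},\mathbf{U},\mathbf{O}$ and the initial state $\bs_0$. The activation $\sigma:\R\to\R$ acts coordinatewise and is any fixed continuous function that is not a polynomial, such as a sigmoid, ReLU, Leaky ReLU or GeLU. Polynomial activations, and the convention with a bias and $\bs_0=0$, are covered in Appendix~\ref{app:variants}. We need the following property of $\sigma$.

\begin{theorem}[\citealp{leshno}, case of one variable]\label{thm:onedim}
On a compact interval, every continuous function is a uniform limit of linear combinations of the functions $t\mapsto\sigma(\alpha t+\beta)$, $\alpha,\beta\in\R$.
\end{theorem}

\subsection{Finitely Many Samples Encode the Spectral Components}
The samples need not be close to a solution of the continuous wave equation in order to be useful. They determine the spectral components of $\bx$ exactly, whatever the step size.

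\begin{theorem}\label{thm:encoding}
For every $h>0$ and every eigenvalue $\lambda$ of $\bL$, there are $c_1,\dots,c_{2n}\in\R$ such that
\[
\bP_\lambda\bx=\sum_{i=1}^{2n}c_i\bX^i\qquad\text{for all }\bx\in\R^n .
\]
\end{theorem}

\subsection{Expressivity of GLAudio}
Following \citet{sulser}, a function $f$ on $\R^n$ is \emph{supported on} a set of vectors if $f(\bx+\mathbf{u})=f(\bx)$ for all $\bx$ and all $\mathbf{u}$ orthogonal to that set. The \emph{receptive field} $\cR_v$ consists of the vectors $\phi$ in an orthonormal eigenbasis of $\bL$ with $\langle\be_v,\phi\rangle\neq0$. We work with the basis-free version
\[
\cK_v=\spn\{\bP_\lambda\be_v : \lambda\text{ an eigenvalue of }\bL\}.
\]
If $\lambda$ is simple with unit eigenvector $\phi$, then $\bP_\lambda\be_v=\langle\be_v,\phi\rangle\phi$. So for a simple spectrum we have $\cK_v=\spn\cR_v$, and being supported on $\cK_v$ is the same as being supported on $\cR_v$.

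\begin{theorem}\label{thm:main}
Let $h>0$ and $N\ge 2n$. Let $\bY_v:\R^n\to\R^{d_1}$ be continuous and supported on $\cK_v$. Then for every $\epsilon>0$ and every compact $C\subset\R^n$ there is an RNN \eqref{eq:rnn} such that
\[
\|\bY_v(\bx)-\by_N(\bX^1_v,\dots,\bX^N_v)\|_2\le\epsilon\qquad\text{for all }\bx\in C.
\]
Conversely, any function that has such approximations for all $\epsilon$ and $C$ is continuous and supported on $\cK_v$.
\end{theorem}

This contains Theorem~2.3 of \citet{sulser}: for a prescribed stopping time $T$, take any $N\ge2n$ and $h=T/N$. Continuity of $\bY_v$ is implicit in their statement. It is used in their proof, and the converse shows that it is necessary.

\textbf{Over-smoothing.} At a fixed stopping time, the class of functions that can be approximated at $v$ is the same for all $N\ge2n$. In this sense further propagation steps lose nothing.

\textbf{Over-squashing.} The feature directions that are lost at $v$ are exactly those orthogonal to $\cK_v$. This statement is qualitative. Like the original theorem, it bounds neither the width nor the weights of the decoder.

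\section{Examples}
\subsection{Paths}
Let $G$ be a single edge $uv$ and let $h=1$. Then \eqref{eq:encoder} gives $\bX^1_v=\bX^2_v=\bx_u$ and $\bX^3_v=\bx_v$. Next, let $G$ be the path on three vertices. Its eigenvalues are $0,1,3$, with eigenvectors $(1,1,1)$, $(1,0,-1)$, $(1,-2,1)$, so $\cK_v=\R^3$ at an end vertex $v$.

\textbf{Discussion.} On the edge, two samples do not determine $\bx_v$, so $N=n$ cannot suffice for every step size. On the longer path, the continuous wave has the frequencies $1$ and $\sqrt3$. No rescaling of time makes both rational, so a Fourier argument over a common period needs an additional step already here. Theorem~\ref{thm:main} applies directly with $N=6$.

\subsection{Complete Graphs}
On the complete graph with $n\ge3$, the eigenspaces are the line through the all-ones vector $\mathbf{1}$ and its orthogonal complement. Hence $\cK_v=\spn\{\mathbf{1},\be_v\}$.

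\textbf{Discussion.} The functions learnable at $v$ are exactly the continuous functions of $\bx_v$ and the mean feature. In contrast, $\cR_v$ spans $\R^n$ for a generic eigenbasis. This is why $\cK_v$ must replace $\cR_v$ when eigenvalues repeat.

\section{Conclusion}
The universality of GLAudio follows from two properties of the discrete model. The samples at a vertex span the linear forms on its receptive field, and a recurrent decoder can approximately accumulate any such form and apply a function of one variable to it. Avoiding continuous time shortens the proof, removes the assumptions on the spectrum, and makes the number of steps independent of the accuracy. The size of the coefficients in Theorem~\ref{thm:encoding} governs the sensitivity of the reconstruction to noise, and is not addressed here.

\appendix

\section{Proof of Theorem \ref{thm:encoding}}\label{app:encoding}
By \eqref{eq:encoder}, we have $(\bX^i,\bV^i)=\bM^i(\bx,0)$ as column vectors in $\R^{2n}$, where
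\[
\bM=\begin{pmatrix}\bI-h^2\bL&h\bI\\-h\bL&\bI\end{pmatrix},
\qquad
\bM^{-1}=\begin{pmatrix}\bI&-h\bI\\h\bL&\bI-h^2\bL\end{pmatrix}.
\]
Adding the two matrices gives
\[
\bM+\bM^{-1}=2\bI-h^2\diag(\bL,\bL).
\]
By the Cayley--Hamilton theorem, the algebra of polynomials in $\bM$ contains $\bM^{-1}$ and is spanned by $\bI,\bM,\dots,\bM^{2n-1}$. By the identity above, it contains $\diag(\bL,\bL)$. Since $\bP_\lambda$ is a polynomial in $\bL$, it also contains $\bM^{-1}\diag(\bP_\lambda,\bP_\lambda)$. Hence $\diag(\bP_\lambda,\bP_\lambda)=\sum_{i=1}^{2n}c_i\bM^i$ for some $c_i\in\R$. Apply this to $(\bx,0)$ and take the first block. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We start with two remarks on \eqref{eq:rnn}. First, RNNs can be run side by side, using a block diagonal $\mathbf{W}$. So their outputs at time $i$ form a vector space, and we may assume $d_1=1$. Second, we may use biases. Indeed, choose $t_0$ with $\sigma(t_0)\ne0$. A neuron with initial state $\sigma(t_0)$, self-weight $t_0/\sigma(t_0)$ and no other input keeps its value forever, and other neurons can read any multiple of this constant.

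Let $\cF_i$ be the uniform closure of the space of functions $\bx\mapsto\by_i(\bX^1_v,\dots,\bX^i_v)$ on $C$, taken over all RNNs with scalar output.

\begin{claim}
If $f\in\cF_{i-1}$, $a\in\R$ and $g:\R\to\R$ is continuous, then $g(f+a\bX^i_v)\in\cF_i$.
\end{claim}

\begin{proof}[Proof of the claim]
Since $g$ is uniformly continuous on bounded sets and $\cF_i$ is closed, we may assume that $f=\mathbf{O}\bs_{i-1}$ is the output of an RNN. For $\alpha,\beta\in\R$, append to this RNN one neuron
\[
z_0=0,\qquad z_j=\sigma(\alpha\mathbf{O}\bs_{j-1}+\alpha a\,u_j+\beta),
\]
which feeds into no other neuron. Reading it out at time $i$ shows that $\sigma(\alpha(f+a\bX^i_v)+\beta)\in\cF_i$. Now apply Theorem~\ref{thm:onedim} to $g$ on a compact interval containing the values of $f+a\bX^i_v$ on $C$.
\end{proof}

Let $\bw\in\cK_v$. Since $\langle\bP_\lambda\be_v,\bx\rangle=(\bP_\lambda\bx)_v$ and $N\ge2n$, Theorem~\ref{thm:encoding} gives $a_1,\dots,a_N\in\R$ with
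\[
\langle\bw,\bx\rangle=a_1\bX^1_v+\dots+a_N\bX^N_v\qquad\text{for all }\bx.
\]
Start from $0\in\cF_0$ and apply the claim with $a=a_i$ for $i=1,\dots,N$, taking $g(t)=t$ for $i<N$ and $g(t)=e^t$ for $i=N$. This yields $e^{\langle\bw,\bx\rangle}\in\cF_N$.

Let $\Pi$ be the orthogonal projection onto $\cK_v$. The functions $e^{\langle\bw,\cdot\rangle}$ with $\bw\in\cK_v$ span an algebra that contains the constants and separates the points of $\cK_v$. By the Stone--Weierstrass theorem, their linear combinations approximate $\bY_v$ uniformly on $\Pi C$. Both these functions and $\bY_v$ take the same value at $\bx$ as at $\Pi\bx$, so the approximation is also uniform on $C$. Thus $\bY_v\in\cF_N$, as required.

For the converse, \eqref{eq:encoder} shows that $\bX^i=q(\bL)\bx$ for some polynomial $q$. So $\bX^i_v=\langle q(\bL)\be_v,\bx\rangle$, where $q(\bL)\be_v=\sum_\lambda q(\lambda)\bP_\lambda\be_v\in\cK_v$. Every output is therefore continuous and supported on $\cK_v$, and both properties pass to locally uniform limits. \qed

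\section{Proof of Theorem \ref{thm:onedim}}\label{app:onedim}
For completeness, we recall the argument of \citet{leshno}; see also \citet{pinkus}. Let $S$ be the closure of the span of the functions $\sigma(\alpha t+\beta)$ under locally uniform convergence. Let $\tau=\sigma*\rho$, where $\rho$ is smooth with compact support. Riemann sums show that $\tau(\alpha t+\beta)\in S$ for all $\alpha,\beta$. Derivatives in $\alpha$ are locally uniform limits of difference quotients, so differentiating $k$ times and setting $\alpha=0$ gives $\tau^{(k)}(\beta)\,t^k\in S$. If $\tau^{(k)}(\beta)$ vanished for all $\rho$ and $\beta$, then $\sigma$ would be a locally uniform limit of polynomials of degree less than $k$, and hence such a polynomial itself. So $t^k\in S$ for all $k\ge0$, and the Weierstrass theorem concludes. \qed

\section{Further Variants of the Model}\label{app:variants}
The proof above does not depend on this section, which records how it adapts to other conventions.

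\textbf{Vector features and other Laplacians.} For $\bx\in\R^{n\times d_0}$, Theorem~\ref{thm:encoding} holds column by column. Appendix~\ref{app:main} then applies with $\langle\mathbf{a},\bX^i_v\rangle$, $\mathbf{a}\in\R^{d_0}$, in place of $a\bX^i_v$, and with the space of matrices whose columns lie in $\cK_v$ in place of $\cK_v$. Moreover, Appendices~\ref{app:encoding} and~\ref{app:main} use only that $\bL$ is real and symmetric, so edge weights, symmetric normalization and self-loops are allowed.

\textbf{Initial state and bias.} \citet{sulser} write the RNN without a bias and leave $\bs_0$ unspecified. In our construction only the constant neuron has a non-zero initial state. Theorem~\ref{thm:main} therefore also holds for RNNs with a bias and $\bs_0=0$. In general one of the two is needed: if there is no bias, $\bs_0=0$ and $\sigma(0)=0$, then every output vanishes at $\bx=0$.

\textbf{Polynomial activations.} If $\sigma$ is a polynomial of degree at least two, the approximation still holds for all $h$ and all sufficiently large $N$. We use squaring to multiply, as \citet{kidger} do for deep networks. Appendix~\ref{app:onedim} gives $1,t,t^2\in S$, so the claim holds for these three choices of $g$. Hence $\cF_{2n}$ contains the constants and the forms $\langle\bw,\bx\rangle$, $\bw\in\cK_v$. Also, $f,f'\in\cF_{i-1}$ implies $4ff'=(f+f')^2-(f-f')^2\in\cF_i$. So $\cF_{2n+k}$ contains all polynomials of degree at most $2^k$ in these forms. For large $k$, independent of $h$, one of them is within $\epsilon/2$ of the scalar target $\bY_v$ on $C$.

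\textbf{Exactly $n$ samples.} For all but finitely many $h$, Theorem~\ref{thm:main} already holds for $N\ge n$. Eliminating the velocities in \eqref{eq:encoder} gives $\bX^i=q_i(h^2\bL)\bx$, where
\[
q_0(\mu)=1,\qquad q_1(\mu)=1-\mu,\qquad q_{i+1}(\mu)=(2-\mu)q_i(\mu)-q_{i-1}(\mu).
\]
Thus $q_i(0)=1$ and $q_i$ has leading term $(-\mu)^i$. If $0=\lambda_1<\dots<\lambda_m$ are the distinct eigenvalues of the Laplacian, then $\bX^i=\sum_jq_i(h^2\lambda_j)\bP_{\lambda_j}\bx$. The determinant of $(q_i(h^2\lambda_j))_{1\le i,j\le m}$ is a polynomial in $h$. Expanding along the first column, which consists of ones, shows that its leading coefficient is $\pm\det(\lambda_j^i)_{2\le i,j\le m}$, which is non-zero by Vandermonde's formula. Away from its finitely many roots, each $\bP_{\lambda_j}\bx$ is a fixed linear combination of $\bX^1,\dots,\bX^m$. Since $m\le n$, Appendix~\ref{app:main} applies.

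\end{document}
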